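# Deep Decoders at the Shannon Limit: Optimal Image Codes from Untrained Quantized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep decoder of Heckel and Hand represents an image by the weights of an untrained network built from upsampling, pixelwise channel mixing, ReLUs and channel normalization. Its conciseness is usually measured in real parameters. We measure it in bits, and determine exactly how good a code it is for large images. Restrict the weight matrices to a finite alphabet, such as $\{-1,+1\}$, and store them without entropy coding. If the output has $n$ pixels and the random input has $n^\theta$ pixels, $\theta<1$, then at $\rho$ bits per pixel the best fit to any stationary source has mean squared error tending to
$$D\Big(\frac{\rho}{\max\{1,\,2(1-\theta)\}}\Big),$$
where $D$ is the distortion-rate function of the source. Thus for $\theta\ge1/2$ no trained code does better, while an input of fixed size wastes exactly half of the bits. As a consequence, we obtain exact denoising errors for every bounded stationary ergodic source. Least squares with an explicit choice of width has twice the Bayes error, and the posterior mean under uniformly random weights attains the Bayes error on average over noise levels.

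## 1 Introduction

An image model is useful for compression and denoising to the extent that it gives short descriptions to the images that occur. When the distribution of the images is known, Shannon's distortion-rate function says how short these descriptions can be. Learned codes try to approach this limit by estimating the distribution from examples.

The deep decoder [HH19] uses no examples. It is a fixed architecture with a fixed random input, and the description of an image is the list of weights fitted to it. Heckel and Hand found that it competes with wavelet thresholding at an equal number of real coefficients, and suggested quantizing the weights to obtain a lossy code.

There are reasons to doubt that this code is efficient. All pixels share the same weights. Upsampling mixes neighboring pixels between successive nonlinearities. The coarsest layer also receives as many weights as the finest, although it has far fewer pixels. This raises the question of how many of the stored bits are useful, and how much is lost against a code designed for the source.

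In this paper we answer the question to first order in the number of pixels. Our contributions are the following.

- **The exact distortion.** A quantized deep decoder with $d$ layers performs like an optimal code whose length is the number of bits in its last $\min\{d,\frac14\log_2n\}$ layers. This holds for every stationary source, and already for binary weights.
- **A window of optimal depths.** The decoder attains Shannon's limit when $\log\log n\ll d\le\frac14\log_2n$. Further layers store asymptotically nothing, even if their weights are real. Decoders of bounded depth fail on a pattern of stripes.
- **Exact denoising errors.** Penalized least squares loses a factor of exactly two against the Bayes estimator that knows the source. Posterior averaging over the weights removes this loss, on average over noise levels.

Section 2 states the compression result, and Section 3 gives the model in full. Section 4 treats denoising, Section 5 discusses earlier work, and Section 6 explains the mechanism. The proofs are in the appendix.

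## 2 Optimal image representations with quantized weights

Throughout, $\log$ is to base two. A *source* is a stationary real random field $Y$ on $\mathbb Z^2$ with finite variance. We write $Y^{(q)}$ for its restriction to $\{0,\dots,q-1\}^2$. The image to be coded is $y=Y^{(\ell)}$, which has $n=\ell^2$ pixels. The distortion-rate function is
$$D(R)=\inf_{q\ge1}\ \inf_{\substack{\mathcal Q\subset[0,1]^{q\times q}\\|\mathcal Q|\le2^{Rq^2}}}\ \frac1{q^2}\,\mathbb E\min_{c\in\mathcal Q}\|Y^{(q)}-c\|_2^2 .$$
This is the least error of any code with a fixed rate of $R$ bits per pixel, however it was designed or trained. Reproductions lie in $[0,1]$ because the decoder ends in a sigmoid. For sources with values in $[0,1]$ this is no restriction.

Let $G(C)$ be the output of a deep decoder with $d$ layers, $k$ channels and weights in a finite alphabet $\mathcal A$, as defined in the next section. Put
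$$d_*=\min\{d,\tfrac14\log n\},\qquad \Lambda(k)=d_*k^2\log|\mathcal A| .$$

**Theorem 1.** *Let $n\to\infty$ with $d/\log\log n\to\infty$ and $\Lambda(k)/n\to R\in(0,\infty)$. For every source and every sequence of regular inputs,*
$$\frac1n\,\mathbb E\min_C\|G(C)-y\|_2^2\longrightarrow D(R).$$

Regularity is a property of the network input alone. A random input has it with probability $1-O(n^{-2})$ (Lemma 1).

Writing down all parameters takes $dk^2\log|\mathcal A|+o(n)$ bits. Suppose that this amounts to $\rho$ bits per pixel, and that the input has $n^{\theta+o(1)}$ pixels with $0\le\theta<1$. Then $d\sim\frac{1-\theta}2\log n$, so $d/d_*\to\max\{1,2(1-\theta)\}$. This gives the formula in the abstract.

For example, an image of independent fair bits has $D(R)=0$ exactly when $R\ge1$. The threshold for fitting it with vanishing error is therefore $n$ binary weights if the input has $\sqrt n$ pixels, and $2n$ binary weights if the input is $16\times16$.

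## 3 The quantized deep decoder

We use the architecture of [HH19] with one output channel. Level $i$ is a square grid of side $\ell_i$ with $n_i=\ell_i^2$ pixels. Here $\ell_0\ge2$, $\ell_i=2^i\ell_0$ for $i<d$, and $\ell_d=\ell_{d-1}=\ell$. In particular $d\le\frac12\log n$, so $d\le2d_*$. The network is
$$B_{i+1}=\mathrm{cn}(\mathrm{relu}(U_iB_iC_i)),\quad i=0,\dots,d-1,\qquad G(C)=\mathrm{sigmoid}(B_dc_d).$$
The normalization acts on each channel $z$ by
$$z\mapsto\gamma\,\frac{z-\mathrm{mean}(z)}{\sqrt{\mathrm{var}(z)+\epsilon}}+\beta,$$
with a fixed $\epsilon>0$ and separate parameters $\gamma,\beta$ for every channel.

**Parameters.** Fix a finite set $\mathcal A\subset\mathbb R$ with $|\mathcal A|\ge2$ and $\max\mathcal A>0$. We require $C_i\in\mathcal A^{k\times k}$ and $c_d\in\mathcal A^k$. Each $\gamma$ and $\beta$ is a multiple of $2^{-\bar p}$ of magnitude at most $2^{\bar p}$, where $\bar p=\lceil\log^5n\rceil$. We always take $k\le\sqrt n$, so the normalization parameters occupy $O(\sqrt n\log^6n)$ bits in total. The symbol $C$ stands for all parameters.

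**Input.** Draw an $n_0\times\sqrt n$ matrix with independent entries uniform on $[0,1]$, independently of the image. The input $B_0$ consists of its first $k$ columns.

**Upsampling.** We have $U_i=V_i\otimes V_i$, where $V_{d-1}$ is the identity. For $i<d-1$, the matrix $V_i\in\mathbb R^{2\ell_i\times\ell_i}$, indexed from zero, satisfies two conditions.

- **(U1)** Each row sums to one and has absolute sum at most two. Moreover $V_i(v,u)=0$ unless $|u-v/2|\le2$.
- **(U2)** If all increments of a sequence $x$ are at least $1$, then all increments of $V_ix$ are at least $1/4$.

This covers bilinear upsampling with kernel $(1,3,3,1)/4$ and repeated boundary values. It also covers the linear and the convex upsampling of [HH19, Section 6.2], with linear extrapolation at the boundary. Hence the fractal artifacts of convex upsampling observed there do not change the limit in Theorem 1. Nearest neighbor upsampling violates (U2).

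## 4 Denoising with the quantized deep decoder

Let $X$ be a stationary ergodic field with values in $[0,1]$, and let $Y=X+\sigma Z$, where $Z$ is independent standard Gaussian white noise. We observe $y=Y^{(\ell)}$ and estimate $x=X^{(\ell)}$. The benchmark is the Bayes error
$$\mathrm{mmse}(\sigma)=\mathbb E\big(X_0-\mathbb E[X_0\mid Y]\big)^2 .$$
No estimator has a smaller error per pixel, even if it knows the law of $X$. In this section $d/\log\log n\to\infty$ and the inputs are regular.

### 4.1 Least squares

The experiments in [HH19] show that stronger noise calls for fewer channels. Theorem 1 suggests how to choose their number: charge only for the useful bits. Let $\hat x=G(\hat C)$, where $(\hat k,\hat C)$ minimizes
$$\|G(C)-y\|_2^2+2\sigma^2\ln2\cdot\Lambda(k)\tag{1}$$
over $k\le\sqrt n$ and all parameters of width $k$. Ties are broken by a fixed rule.

**Theorem 2.** *For every such $X$ and every $\sigma>0$,*
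$$\frac1n\,\mathbb E\|\hat x-x\|_2^2\longrightarrow2\,\mathrm{mmse}(\sigma).$$

When the Bayes error is positive, this estimator is therefore $3.01$ dB behind a perfectly trained denoiser, whatever the source.

### 4.2 Averaging over the weights

Draw $k$ uniformly from $\{1,\dots,\sqrt n\}$, and then draw every parameter independently and uniformly from its range. Let $\pi$ be the law of the resulting image. Let $\hat x_\sigma^\pi$ be the posterior mean computed as if $x$ had law $\pi$.

**Theorem 3.** *For every such $X$ and every $t_0>0$, with $\sigma=t^{-1/2}$,*
$$\int_0^{t_0}\Big|\frac1n\,\mathbb E\|\hat x^\pi_\sigma-x\|_2^2-\mathrm{mmse}(\sigma)\Big|\,dt\longrightarrow0 .$$

In this sense, a deep decoder whose weights are coin flips is as good a prior as the true distribution.

## 5 Related work

Heckel and Hand [HH19] bound the noise that a one-layer decoder can fit. Heckel [H19] represents one-dimensional piecewise linear signals with few nonzero weights, and proves compressive sensing guarantees up to logarithmic factors. Heckel and Soltanolkotabi [HS20] show that gradient descent on a wide two-layer generator denoises smooth signals. We know of no earlier determination of the limiting distortion or denoising error of the multilayer decoder on general sources.

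Storing quantized weights is also the basis of codecs such as COIN [DGA+21]. Bölcskei, Grohs, Kutyniok and Petersen [BGKP19] show that sparsely connected networks attain optimal rate-distortion *exponents* for various function classes. Theorem 1 concerns a prescribed dense architecture and identifies the distortion-rate function itself. The existence of universal lossy codes goes back to Ziv [Z72].

The closest construction is that of Harel et al. [HHV+24]. They memorize labels with a depth-14 binary threshold network whose number of weights is optimal to first order, with layer widths chosen for the purpose. Here the widths are equal, the number of layers diverges, and the network sees position only through a random input and upsampling. Our lower bound on prior mass uses their device of freeing weights by switching off channels, which follows [BHN+24]. The principle of devoting almost all of a circuit to a table is Lupanov's [L58]. Our treatment of the input adapts Baum's grouping of points on hyperplanes [B88], and our converse counts sign patterns layer by layer as in [BMM98].

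The factor two in compression-based denoising was discovered by Donoho [D02] for minimum Kolmogorov complexity estimation. Weissman and Ordentlich [WO05] explained it through the empirical distribution of good codes, and Zafari, Chen and Jalali [ZCJ25] give finite-sample upper bounds for denoising by projection onto a code. Our derivation of Theorem 2 follows the ideas of [D02, WO05], and that of Theorem 3 uses Verdú's formula for mismatched estimation [V10]. These arguments need a code that is optimal to first order, and our contribution is that the deep decoder provides one.

## 6 Discussion on what makes the decoder a good code

### 6.1 The fine layers use almost every bit

Given a finite codebook $\mathcal Q\subset(0,1)^{q\times q}$, cut the image grid into $q\times q$ blocks. Call $x\in[0,1]^n$ a *mosaic* if each of its complete blocks lies in $\mathcal Q$.

**Proposition 1.** *Assume the hypotheses of Theorem 1, and fix $\mathcal Q$ with $\log|\mathcal Q|<Rq^2$. There is a sequence $\delta_n\to0$ such that, for large $n$ and every mosaic $x$, a fraction at least $2^{-(R+\delta_n)n}$ of all parameters $C$ satisfies $\|G(C)-x\|_2^2\le\delta_nn$.*

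The proof cuts the image into slightly more than $k$ tiles. Away from the edges of a tile, upsampling does not alter a channel that is constant on the tile. Each tile owns a segment of one row of every fine weight matrix. It reads that segment by keeping one channel much larger than the others, and it passes the symbols to a small set of channels that decode them. Since this set has $o(k)$ channels, almost every weight holds data.

### 6.2 The coarse layers store almost nothing

Tiles can be told apart only once a level has more than about $k=n^{1/2+o(1)}$ pixels. This happens $\frac14\log n$ layers before the output. No other construction can make better use of the earlier layers. Put
$$\bar d=\min\{d,\ \lceil\tfrac14\log n+2\log\log n\rceil+1\}.$$

**Proposition 2.** *Fix any depth, any input and any $k\le\sqrt n$. Round the pixels of $G(C)$ down to multiples of $1/n$. The number of resulting images is at most*
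$$2^{\bar dk^2\log|\mathcal A|+O(n/\log^2n)}.$$
*This remains true if the first $d-\bar d$ weight matrices are real and each normalization is replaced by an arbitrary scalar affine map.*

The reason is that the early weights reach the output only through a layer with few activations. Conversely, the construction for Proposition 1 uses only $o(k)$ channels in the coarse layers. Deleting the unused ones gives an optimal code for every $\theta$, so the loss for $\theta<1/2$ is the price of equal widths.

### 6.3 The depth cannot be bounded

A shallow decoder has a large random input, and must spend bits to overcome it. Call the upsampling *stationary* if $V_i(v+2,u+1)=V_i(v,u)$ for $i<d-1$, except in a bounded number of rows at either end. The examples in Section 3 are stationary.

**Proposition 3.** *Fix $d$ and a stationary upsampling, and let $\Lambda(k)/n\to R\in(0,1)$. There is a $\{0,1\}$-valued ergodic source, depending only on $d$, whose distortion-rate function vanishes at all positive rates and for which*
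$$\liminf_{n\to\infty}\frac1n\,\mathbb E\min_C\|G(C)-y\|_2^2\ge\frac14-2^{d+3}\sqrt R .$$
*Here the expectation includes the random input.*

### 6.4 Scope

Our results concern global minimizers and exact posterior means. They do not say that gradient methods find such weights, and the error terms are too large to predict performance at $512\times512$. We leave open the depths that diverge without satisfying $d/\log\log n\to\infty$.

# Appendix

## A Proof of Proposition 1

We take $n$ large. Constants may depend on $\mathcal A,\mathcal Q,R,\epsilon$, and all estimates are uniform in the mosaic. Let $\alpha_1=\max\mathcal A$, and let $\alpha_0$ be another element of $\mathcal A$. After replacing $q$ by a multiple and $\mathcal Q$ by the corresponding product codebook, we can choose an integer $\nu$ with
$$|\mathcal Q|\le|\mathcal A|^\nu,\qquad\nu\log|\mathcal A|<Rq^2.\tag{2}$$
Set $m=\lceil\log^5n\rceil$, and let $K$ be the largest multiple of $m^2$ not exceeding $k(1-\log^{-1/2}n)$. Then $K\sim k$ and $k=\Theta(\sqrt{n/d_*})$.

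We first state what we need from the input. Let $b_0,b_1,\dots$ be its columns, and let $P=U_1U_0$. Put two pixels of level 2 in the same *group* if their first coordinates are equal and their second coordinates are congruent modulo 50. There are at most $50\ell_2$ groups. Call a vector *simple* if it is a linear combination of $Pb_0,\dots,Pb_{\ell_2}$ with coefficients of magnitude at most $n^{10}$.

**Lemma 1.** *Let $d\ge4$. With probability $1-O(n^{-2})$ the input is regular, meaning that it has the following properties.*

*(a) For all $n^{1/4}\le k\le\sqrt n$, every entry of $b_0+\dots+b_{k-1}$ is within $k/20$ of $k/2$.*

*(b) For every group $S$, every function $S\to[-n^2,n^2]$ is the restriction of a simple vector. Moreover, some simple vector $g_S$ vanishes on $S$ and has magnitude at least one at every other pixel.*

We build the mosaic in an auxiliary *ideal network*, which has no normalization. Each of its levels $1,\dots,d$ has $K$ *memory* channels and $O(dK/m)$ *control* channels. Some levels below $d$ are declared *live*.

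- A channel of level 1 has the form $\mathrm{relu}(U_0B_0c)$ with $c\in\mathcal A^k$.
- A quantity is *available* at a level if it is an affine combination of that level's control channels, with real coefficients of magnitude $n^{O(1)}$.
- A channel of level $i+1\ge2$ has the form $\mathrm{relu}(U_i(z+z'))$, where $z$ is available at level $i$. If level $i$ is live, $z'$ is a linear combination of all its memory channels with coefficients in $n^{-1}\mathcal A$. Otherwise $z'=0$.
- The output is the sigmoid of a quantity available at level $d$.

**Lemma 2.** *If an ideal network has at most $(1+o(1))d_*$ live levels, then a fraction at least $2^{-(R+o(1))n}$ of all parameters $C$ reproduces its output to within $o(1)$ at every pixel.*

It therefore suffices to construct such a network whose output equals $x$ at all but $o(n)$ pixels.

We use three identities, each of which takes one layer. First, $z=\mathrm{relu}(z)-\mathrm{relu}(-z)$. This lets us *carry* a quantity $z$ from level $i$ to level $i+1$, where it becomes $U_iz$. Second,
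$$\mathbf 1[z\ge t]=\mathrm{relu}(z-t+1)-\mathrm{relu}(z-t)\quad\text{if }z\notin(t-1,t).\tag{3}$$
Third, if $|z|\le\Gamma$, and either $g=0$ or $|g|\ge1$, then
$$z\,\mathbf 1[g=0]=\sum_{e=\pm1}e\,\big[\mathrm{relu}(z+\Gamma(2g+e))-\mathrm{relu}(\Gamma(2g+e))\big].\tag{4}$$

**Step 1: Coordinates.** At level 1, use the column $c=\alpha_1\mathbf 1$. For each $0\le j\le\ell_2$, also use the column obtained from it by changing entry $j$ to $\alpha_0$. By Lemma 1(a) and (U1), all these preactivations are at least $0.3\,\alpha_1k-O(1)>0$. Taking differences makes each $U_0b_j$ available. Every simple vector can thus be used in a preactivation of level 2.

Let $\phi_2(t)=4^dt$ and $F(v)=\phi_2(v_1)$. Choose simple vectors $F_S$ that agree with $F$ on $S$. Then $F=\sum_SF_S\mathbf 1[g_S=0]$, so $F$ is available at level 2 by (4). The same applies to $\phi_2(v_2)$. This uses $O(\ell_0)=O(\sqrt n\,2^{-d})$ channels, which is $o(K/m)$ because $d/\log\log n\to\infty$.

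We carry both coordinates through the network. At level $i$ they equal $\phi_i(v_1)$ and $\phi_i(v_2)$, where $\phi_{i+1}=V_i\phi_i$. By (U2), all increments of $\phi_i$ are at least one. By (U1), $|\phi_i|\le8^d\ell\le n^2$.

**Step 2: Tiles.** Let $L$ be the smallest multiple of $q$ with $L^2\ge n/(K(m-1))$. The *tiles* are the complete $L\times L$ blocks of the output grid. There are at most $K(m-1)$ of them, and
$$L^2\sim\frac n{Km},\qquad\log L=\tfrac14\log n+O(\log\log n).$$
Place pixel $u$ of level $i$ at the point $\Delta_iu$ of the output grid, where $\Delta_i=\ell/\ell_i$. Let $i_0\ge3$ be the first level with $\Delta_{i_0}\le L/\log n$. Then
$$h:=d-i_0-7=d_*+O(\log\log n)\sim d_* .\tag{5}$$

The parents of a pixel are those with nonzero weight in its row of the upsampling matrix. By (U1), every ancestor of an output pixel at a level $i\ge i_0$ lies within $\ell_\infty$ distance $4\Delta_{i_0}$ of it. Call an output pixel *good* if it lies in a tile, at distance more than $4\Delta_{i_0}$ from the complement of that tile. All but $O(n/\log n)$ pixels are good.

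From level $i_0$ on, our claims concern only good pixels and their ancestors. Above level $i_0$, such a pixel lies in the same tile as all its parents. Since rows of $U_i$ sum to one, upsampling preserves every quantity that depends only on the tile.

At level $i_0$, apply (3) to the two coordinates, with thresholds at the tile boundaries. This makes available the indicators of each row of tiles and each column of tiles. It takes $O(\ell/L)=O(\sqrt{Km})$ channels. We carry these indicators to the end.

**Step 3: Addresses.** Index the memory channels by triples $j=(j_1,j_2,j_3)$ with $0\le j_1,j_2<m$ and $0\le j_3<K/m^2$. We give each tile a distinct address $(r,s)$, where $r$ is such a triple, $0\le s<m$, and $s\ne r_1$.

Number the tiles row by row. The tile number $\tau<K(m-1)$ is linear in the indicators of Step 2. Write $\tau=r_3m^2(m-1)+\tau'$, and let the remainder $\tau'$ enumerate the triples $(r_1,r_2,s)$ with $s\ne r_1$. By (3), one layer computes $r_3$ and $\tau'$, and a second computes $r_1,r_2,s$. A third computes the indicators of all values of
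$$s,\qquad r_1,\qquad r_1+mr_2,\qquad r_1+mr_3,\qquad r_2+mr_3 .$$
These layers need $O(K/m+m^3)$ channels. We carry the last set of indicators.

Let $a=1+\max_{\alpha\in\mathcal A}|\alpha|$. From level $i_0+3$ on, the following quantities are available for every $j$:
$$\chi_j=\mathbf 1[(j_1,j_2)=(r_1,r_2)]+\mathbf 1[(j_1,j_3)=(r_1,r_3)]-\mathbf 1[j_1=r_1],$$
$$\omega_j=n\chi_j+a\,(2\cdot\mathbf 1[j_1=s]-1).$$
We have $\chi_r=1$, $\chi_j\le0$ for $j\ne r$, and $\chi_j=0$ for $j_1\ne r_1$. Hence $\omega_r=n-a$, $\omega_j=a$ if $j_1=s$, and $\omega_j\le-a$ for all other $j$.

**Step 4: Reading the weights.** The live levels are $i_0+4+t$ for $t=0,\dots,h$. Let $A^{(1)},\dots,A^{(h)}\in\mathcal A^{K\times K}$ have diagonal entries $\alpha_0$ and be otherwise arbitrary. Using them as the weights between memory channels, we obtain on each tile the memory activations
$$\mu^{(0)}=\mathrm{relu}(\omega),\qquad\mu^{(t)}=\mathrm{relu}\big(n^{-1}\mu^{(t-1)}A^{(t)}+\omega\big).$$
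We claim that
$$\mu^{(t)}_r\in[n-2a,n],\qquad\mu^{(t)}_j\in[0,2a]\ \text{ if }j_1=s,\qquad\mu^{(t)}_j=0\ \text{ otherwise}.\tag{6}$$
This holds for $t=0$. If it holds for $t-1$, then $n^{-1}\mu^{(t-1)}$ is within $2aK/n$ of the $r$-th unit vector in $\ell_1$. Hence
$$\big(n^{-1}\mu^{(t-1)}A^{(t)}\big)_j=A^{(t)}_{rj}+\varepsilon_j,\qquad|\varepsilon_j|\le2a^2K/n\le1 .$$
This number has magnitude at most $a$, which proves (6). It also shows that the ReLU acts as the identity at $j=r$ and whenever $j_1=s$. Therefore, for $t\ge1$ and all $(j_2,j_3)$,
$$\sum_{j_1}\mu^{(t)}_{(j_1,j_2,j_3)}-a-(n-a+\alpha_0)\,\mathbf 1[(j_2,j_3)=(r_2,r_3)]=A^{(t)}_{r,(s,j_2,j_3)}+O(K/n).\tag{7}$$

We must pass these sums to the control channels without corrupting the carried quantities, although $0$ need not belong to $\mathcal A$. After each live level, we use the following control channels.

- A reference channel receives the constant $n^3$, and weight $\alpha_0/n$ from every memory channel.
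- For each carried quantity $z$, a channel receives $n^3+z$ and the same memory weights.
- For each $(j_2,j_3)$, a channel receives $n^3$, weight $\alpha_1/n$ from the memory channels $(\cdot,j_2,j_3)$, and weight $\alpha_0/n$ from the others.

All these preactivations are positive. Subtracting the reference channel therefore recovers the carried quantities exactly, as well as $(\alpha_1-\alpha_0)/n$ times the sums in (7). The left side of (7) thus becomes available, and we carry it from then on.

At level $i_0+h+5=d-2$, each tile holds $hK/m$ matrix entries, each with error $O(K/n)$. This takes $O(dK/m)$ control channels. Different tiles read disjoint sets of off-diagonal entries, so we may prescribe all these symbols freely.

**Step 5: Decoding.** A tile has $L^2/q^2$ blocks, and each codeword can be specified by $\nu$ symbols. There is room for these, since by (2) and (5),
$$\frac{\nu L^2/q^2}{hK/m}\sim\frac{\nu n}{q^2d_*k^2}\longrightarrow\frac{\nu\log|\mathcal A|}{Rq^2}<1 .$$
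We store the codewords of $x$ in this way.

Fix a linear form whose values at distinct points of $\mathcal A^\nu$ differ by at least four. Apply it to the approximate symbols of a block, and use (3) with thresholds halfway between consecutive values. This identifies the symbols exactly, with $O(1)$ channels per block. So at level $d-1$ the numbers
$$z_u=\mathrm{sigmoid}^{-1}(x_{o+u}),\qquad u\in\{0,\dots,L-1\}^2,$$
are available, where $o$ is the corner of the tile. They are bounded by a constant.

The function $\psi(v)=\phi_d(v_1)+3n^2\phi_d(v_2)$ is available at level $d-1$, and its values at distinct pixels differ by at least one. For fixed $u$, the number $\psi(o+u)$ is linear in the row and column indicators of the tile, so it is available too. By (4), the last layer makes available
$$\sum_uz_u\,\mathbf 1[\psi(v)=\psi(o+u)]=\mathrm{sigmoid}^{-1}(x_v)$$
at every good pixel $v$. The last two layers use $O(L^2)=O(dK/m)$ channels. The network has $h+1\sim d_*$ live levels, so Lemma 2 completes the proof. ∎

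### A.1 Proof of Lemma 1

Part (a) follows from Hoeffding's inequality and a union bound.

For (b), let $p_v$ be row $v$ of $P$. By (U1), it sums to one and satisfies $\|p_v\|_1\le16$. It is supported within $\ell_\infty$ distance 3 of $v/4$, and hence on at most 49 pixels. The supports of two members of a group $S$ are more than 6 apart. So the support of any $p_v$ meets at most one of them.

We first show that, for an absolute constant $c>0$,
$$\|z\|_\infty\ge c\qquad\text{whenever }v\notin S\text{ and }z\in p_v+\mathrm{span}\{p_u:u\in S\}.\tag{8}$$
If the support of $p_v$ meets none of the others, then $\|z\|_\infty\ge1/49$. Otherwise it meets that of exactly one $p_u$, $u\in S$. On the union of these two supports, $z$ equals $e=p_v-tp_u$ for some $t$. Summing entries gives $|1-t|\le\|e\|_1$, and so $\|p_v-p_u\|_1\le17\|e\|_1$.

Choose a coordinate $i$ with $u_i\ne v_i$, and let $\xi(w)=w_i-v_i/4$ on the input grid. Applying (U2) twice gives $|\langle p_v-p_u,\xi\rangle|\ge1/16$. Also $|\xi|\le9$ on both supports. Thus $\|e\|_1\ge1/(17\cdot144)$. Since $e$ has at most 98 nonzero entries, (8) follows.

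Next, for a fixed vector $z\ne0$, conditioning on all but one entry of $b_j$ gives
$$\mathbb P\big(|\langle z,b_j\rangle|\le\delta\big)\le2\delta/\|z\|_\infty .\tag{9}$$
Let $P_S$ have the rows $p_u$, $u\in S$, and let $E_S=P_S[b_1,\dots,b_{|S|}]$. Condition on all columns of this square matrix except the $j$-th, and choose a unit vector $w$ orthogonal to them. The rows of $P_S$ have disjoint supports, so $\|P_S^Tw\|_\infty\ge1/(49\sqrt{|S|})$. By (9), the $j$-th column has distance at least $n^{-4}$ from the span of the others, except with probability $O(n^{-3})$.

There are at most $n$ pairs $(S,j)$. The rows of $E_S^{-1}$ have norms reciprocal to these distances. Hence, with probability $1-O(n^{-2})$, all entries of all $E_S^{-1}$ have magnitude at most $n^4$. For $F:S\to[-n^2,n^2]$, the vector
$$\Pi_SF=P[b_1,\dots,b_{|S|}]E_S^{-1}F$$
is then a simple extension of $F$.

Finally, $g_S=n^4(Pb_0-\Pi_SP_Sb_0)$ is simple and vanishes on $S$. At $v\notin S$ it equals $n^4\langle z,b_0\rangle$, where $z$ is as in (8) and does not depend on $b_0$. By (9), $|g_S(v)|<1$ has probability $O(n^{-4})$. A union bound over the $O(n^{3/2})$ pairs $(S,v)$ finishes the proof. ∎

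### A.2 Proof of Lemma 2

Let $p=\lceil\log^3n\rceil$. Each layer of the ideal network is $n^{O(1)}$-Lipschitz in the maximum norm, and all activations at all pixels are at most $n^{O(d)}$. Rounding its real control coefficients to multiples of $2^{-p}$ therefore changes the output by at most $2^{-p}n^{O(d)}=o(1)$.

Regard the constant 1 as a further control channel. Replace each control channel by $4p$ copies with the same incoming weights, and multiply their outputs by
$$\pm\frac{2^j}{\alpha_1-\alpha_0},\qquad-p\le j<p .$$
Giving a pair of opposite copies the outgoing weights $(\alpha_0,\alpha_0)$, $(\alpha_1,\alpha_0)$ or $(\alpha_0,\alpha_1)$ contributes $0$, $2^j$ or $-2^j$ times the channel. By binary expansion, every rounded coefficient is realized with weights in $\mathcal A$.

The copies occupy $O(pdK/m)=O(k/\log n)\le k-K$ channels. Multiply the memory channels of live levels by $1/n$. Multiply all remaining channels by zero, and call them *dead*.

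Any map $z\mapsto\kappa z+\kappa'$ is realized on a given channel by the normalization parameters
$$\gamma=\kappa\sqrt{\mathrm{var}(z)+\epsilon},\qquad\beta=\kappa\,\mathrm{mean}(z)+\kappa' .$$
This produces all the scalings and constants above, with $|\gamma|,|\beta|\le2^{O(p)}$.

The map $z\mapsto(z-\mathrm{mean}(z))/\sqrt{\mathrm{var}(z)+\epsilon}$ has entries bounded by $\sqrt n$ and is $\epsilon^{-1/2}$-Lipschitz in the Euclidean norm. So each layer of the resulting decoder is $2^{O(p)}$-Lipschitz. Rounding every $\gamma$ and $\beta$ to a multiple of $2^{-\bar p}$ changes the output by at most $2^{-\bar p+O(dp)}=o(1)$. Dead channels keep $\gamma=\beta=0$.

Weights leaving dead channels have no effect and may be chosen freely. If there are $h'$ live levels, the number of other weights is at most
$$(h'+1)k^2+d(k-K)k+k\le(1+o(1))\,d_*k^2 .$$
The normalization parameters take $o(n)$ bits. Uniformly random parameters thus agree with all prescribed ones with probability at least $2^{-(R+o(1))n}$. ∎

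## B Proof of Proposition 2

We use the following standard consequence of Warren's theorem [W68]: $M$ real polynomials of degree at most $g\ge1$ in $J$ variables take at most $(8egM)^J$ sign vectors in $\{-,0,+\}^M$.

Fix $c_d$ and the last $\bar d$ weight matrices. There are $|\mathcal A|^{\bar dk^2+k}$ choices. Treat the slopes and intercepts of the normalizations in these layers as real variables. If $\bar d<d$, treat the entries of $B_{d-\bar d}$ as real variables as well. In that case
$$n_{d-\bar d}=n\,4^{1-\bar d}\le\sqrt n/\log^4n .$$
In either case there are $J=O(n/\log^4n)$ variables, and they determine the output.

Once the signs of all earlier preactivations are fixed, the preactivations of the next layer are at most $nk$ polynomials of degree at most $d+1$ in these variables. Each layer therefore multiplies the number of sign patterns by at most $n^{O(J)}$.

Once all these signs are fixed, the $n$ arguments of the sigmoid are polynomials of degree at most $d+1$. The rounded image is determined by comparing them with $\mathrm{sigmoid}^{-1}(j/n)$ for $0<j<n$, which contributes one more factor $n^{O(J)}$. The total is
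$$|\mathcal A|^{\bar dk^2+k}\,n^{O(J\bar d)}=2^{\bar dk^2\log|\mathcal A|+O(n/\log^2n)}.\qquad∎$$

## C Proof of Theorem 1

The function $D$ is finite and nonincreasing. Using two codebooks on complementary parts of a large square shows, by stationarity, that it is convex. It is therefore continuous on $(0,\infty)$.

For the upper bound, let $0<R'<R$ and $\delta>0$. Choose a codebook of rate at most $R'$ and distortion at most $D(R')+\delta$. By a small perturbation, we may take its entries in $(0,1)$. By stationarity, the mosaic nearest to $y$ has expected squared error at most $(D(R')+\delta+o(1))n$. Proposition 1 and the triangle inequality give the same bound for the decoder. Now let $R'\uparrow R$ and $\delta\downarrow0$.

For the lower bound, note that $\bar d/d_*\to1$. By Proposition 2, the rounded outputs form a codebook on the $\ell\times\ell$ square of rate at most $R+o(1)$. This codebook does not depend on $y$. For each $\delta>0$ and large $n$, its distortion is at least $D(R+\delta)$ by the definition of $D$. Rounding moves each pixel by at most $1/n$, so letting $\delta\downarrow0$ proves the claim. ∎

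## D Proofs of Theorems 2 and 3

In this section information is measured in nats. We write $H$ for entropy, $\mathsf h$ for differential entropy, and $D$ for the distortion-rate function of $Y=X+\sigma Z$. Put $I=\inf_qq^{-2}I(X^{(q)};Y^{(q)})$. Since
$$I(X^{(q)};Y^{(q)})=\mathsf h(Y^{(q)})-\tfrac{q^2}2\ln(2\pi e\sigma^2),$$
this mutual information is subadditive over subsquares, and
$$\mathsf h(y)\ge nI+\tfrac n2\ln(2\pi e\sigma^2).\tag{10}$$

The next lemma is Shannon's random coding argument, which we include for completeness.

**Lemma 3.** *If $R\ln2>I$, then $D(R)\le\sigma^2$.*

*Proof.* Quantize $X$ and $Y$ pixelwise to finite-valued fields $\bar X\in[0,1]$ and $\bar Y$, each with root mean squared error at most $\delta$. The pair is ergodic, because the product of an ergodic field and an i.i.d. field is ergodic. By data processing and subadditivity, its mutual information rate is at most $I$.

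The Shannon–McMillan theorem [K75] states that, for a finite-valued stationary ergodic field, $-q^{-2}$ times the log-probability of the observed $q\times q$ block converges in probability to the entropy rate. Fix $I<I'<R\ln2$. By this theorem and the ergodic theorem, the pair of blocks lies, with probability tending to one, in the set $T$ of pairs $(u,v)$ satisfying
$$\mathbb P(u,v)\le e^{q^2I'}\mathbb P(u)\mathbb P(v),\qquad\|u-v\|_2^2\le q^2(\sigma+3\delta)^2 .$$
Draw $\lfloor2^{Rq^2}\rfloor$ independent codewords from the law of $\bar X^{(q)}$. Given $v$, each forms a pair in $T$ with $v$ with probability at least $e^{-q^2I'}\mathbb P(T\mid v)$. So, with probability tending to one, some codeword does.

As $\bar Y$ is bounded, some codebook has distortion at most $(\sigma+3\delta)^2+o(1)$ for $\bar Y$. Its distortion for $Y$ is at most $(\sigma+4\delta)^2+o(1)$. Let $q\to\infty$ and then $\delta\to0$. ∎

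### D.1 Proof of Theorem 2

Compare the minimizer of (1) with widths satisfying $\Lambda(k)/n\to R$, and let $R\ln2\downarrow I$. Theorem 1 and Lemma 3 give
$$\frac{\mathbb E\|y-\hat x\|_2^2}{2\sigma^2}+\ln2\cdot\mathbb E\Lambda(\hat k)\le n\big(I+\tfrac12+o(1)\big).\tag{11}$$
Round $\hat x$ down to multiples of $1/n$ to obtain $\tilde x$, and put $w=y-\tilde x$. By (11), $\mathbb E\Lambda(\hat k)=O(n)$. Conditioning on $\hat k$ and using Proposition 2 therefore gives
$$H(\tilde x)\le\ln n+\frac{\bar d}{d_*}\ln2\cdot\mathbb E\Lambda(\hat k)+o(n)=\ln2\cdot\mathbb E\Lambda(\hat k)+o(n).$$
Also $\mathsf h(w\mid\tilde x)=\mathsf h(y\mid\tilde x)\ge\mathsf h(y)-H(\tilde x)$. Write $\mathcal N_\sigma$ for the law of Gaussian white noise of variance $\sigma^2$. Combining these bounds with (10) and (11),
$$\mathrm{KL}\big(\mathbb P_{\tilde x,w}\,\|\,\mathbb P_{\tilde x}\otimes\mathcal N_\sigma\big)=-\mathsf h(w\mid\tilde x)+\frac n2\ln(2\pi\sigma^2)+\frac{\mathbb E\|w\|_2^2}{2\sigma^2}=o(n).\tag{12}$$

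Fix $q$, and partition the image into complete $q\times q$ blocks $Q$ and a remainder of $o(n)$ pixels. By subadditivity of conditional entropy, the corresponding divergences for the pairs $(\tilde x_Q,w_Q)$ sum to at most (12). Now choose $Q$ uniformly at random. By convexity of the divergence and Pinsker's inequality, the law of $(\tilde x_Q,w_Q)$ is within $o(1)$ of $\mathbb P_{\tilde x_Q}\otimes\mathcal N_\sigma$ in total variation.

The vectors $\tilde x_Q$ lie in a compact set. Every subsequential limit in law of $(\tilde x_Q,y_Q)$ thus has the form $(\xi,\xi+\sigma Z^{(q)})$, with $\xi$ independent of $Z$. By stationarity, $y_Q$ has the law of $X^{(q)}+\sigma Z^{(q)}$. The Gaussian characteristic function has no zeros, so $\xi$ has the law of $X^{(q)}$. Hence
$$(\tilde x_Q,y_Q)\longrightarrow(X^{(q)},Y^{(q)})\quad\text{in law}.\tag{13}$$

Let $f_q(v)=\mathbb E[X^{(q)}\mid Y^{(q)}=v]$, which is bounded and continuous. Let
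$$e_q=q^{-2}\,\mathbb E\|X^{(q)}-f_q(Y^{(q)})\|_2^2 .$$
Every pixel has error at least $\mathrm{mmse}(\sigma)$. By martingale convergence, pixels far from the boundary of the square have error close to this value. So $e_q\to\mathrm{mmse}(\sigma)$.

Obtain $\bar x$ by applying $f_q$ to each block of $y$, with zeros on the remainder, and let $x^\circ=\mathbb E[x\mid y]$. By (13), $\frac1n\mathbb E\|\tilde x-\bar x\|_2^2\to e_q$. By orthogonality,
$$\tfrac1n\mathbb E\|x^\circ-\bar x\|_2^2=\tfrac1n\mathbb E\|x-\bar x\|_2^2-e_\ell\longrightarrow e_q-\mathrm{mmse}(\sigma).$$
Apply the triangle inequality and let $q\to\infty$. This gives $\frac1n\mathbb E\|\hat x-x^\circ\|_2^2\to\mathrm{mmse}(\sigma)$. Since $\hat x$ is a function of $y$, orthogonality finally yields
$$\tfrac1n\mathbb E\|\hat x-x\|_2^2=e_\ell+\tfrac1n\mathbb E\|\hat x-x^\circ\|_2^2\longrightarrow2\,\mathrm{mmse}(\sigma).\qquad∎$$

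### D.2 Proof of Theorem 3

Take $\sigma^2=1/t_0$, and let $f_\pi$ be the density of $\pi*\mathcal N_\sigma$. Fix $R$ with $R\ln2>I$, and fix $\delta>0$. By Lemma 3, there is a codebook with entries in $(0,1)$, rate less than $R$, and distortion at most $\sigma^2+\delta$. Let $x'$ be the mosaic nearest to $y$. Proposition 1, applied with $\Lambda(k)/n\to R$, gives
$$-\ln f_\pi(y)\le\ln\sqrt n+(R+\delta_n)n\ln2+\frac n2\ln(2\pi\sigma^2)+\frac{\big(\|y-x'\|_2+\sqrt{\delta_nn}\big)^2}{2\sigma^2}.$$
Take expectations and use (10). Letting $R\ln2\downarrow I$ and $\delta\downarrow0$, we obtain
$$\mathrm{KL}(\mathbb P_x*\mathcal N_\sigma\,\|\,\pi*\mathcal N_\sigma)=-\mathsf h(y)-\mathbb E\ln f_\pi(y)=o(n).$$

Verdú's formula [V10] states that, for two laws $\mathbb P_x$ and $\pi$ on $\mathbb R^n$ with finite second moments, this divergence equals
$$\frac12\int_0^{t_0}\Big(\mathbb E\|x-\mathbb E_\pi[x\mid y_t]\|_2^2-\mathbb E\|x-\mathbb E[x\mid y_t]\|_2^2\Big)\,dt,\qquad y_t=x+t^{-1/2}Z^{(\ell)} .$$
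The integrand is nonnegative, so after division by $n$ it tends to zero in $L^1(0,t_0)$. The subtracted term, divided by $n$, is $e_\ell$ at noise level $t^{-1/2}$. This is at most one and tends to $\mathrm{mmse}(t^{-1/2})$. Dominated convergence completes the proof. ∎

## E Proof of Proposition 3

Let $W=2^{d+3}$. The source consists of vertical stripes of width $W$, alternately 0 and 1, with a uniformly random shift. It is stationary and ergodic. It has only $2W$ realizations, so $D$ vanishes at every positive rate.

Fix a realization $y$. Enlarge the model by replacing each normalization with an arbitrary scalar affine map. By (U1), the output $G_v$ then depends on the input only through a window of radius four around $v/2^{d-1}$.

Divide the output pixels into $W^2$ classes according to their coordinates modulo $W$, and discard $o(n)$ pixels near the boundary. Within a class, the windows are translates of one another by multiples of 16 input pixels. They are therefore disjoint, and their contents are independent and identically distributed. Since the upsampling is stationary, every $G_v$ in the class is the same function of the parameters and of its own window.

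After discarding $o(n)$ more pixels, split each class into at most $n/(2W^2)$ pairs $(v,v')$ with $y_v=1$ and $y_{v'}=0$. For each pair,
$$(G_v-1)^2+G_{v'}^2\ge\tfrac12-(G_v-G_{v'}).\tag{14}$$
Consider one class. Exchanging the two windows of a pair preserves the law of the input. It reverses the sign of $G_v-G_{v'}$ for all parameters, and leaves the other pairs of the class unchanged. Hence, with independent uniform signs $\varepsilon_v$,
$$\mathbb E\sup_C\sum_{\text{pairs}}(G_v-G_{v'})=\mathbb E\sup_C\sum_{\text{pairs}}\varepsilon_v(G_v-G_{v'}).$$

For a finite set $T\subset[-1,1]^N$, the sub-Gaussian maximal inequality gives $\mathbb E\max_{z\in T}\langle\varepsilon,z\rangle\le\sqrt{2N\ln|T|}$. Here $\bar d=d_*=d$ for large $n$. So, given the input, Proposition 2 leaves at most $2^{(R+o(1))n}$ rounded outputs. The last expectation is therefore at most $n\sqrt R/W+o(n)$.

Summing (14) over the $n/2-o(n)$ pairs in all $W^2$ classes gives
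$$\mathbb E\min_C\|G(C)-y\|_2^2\ge\frac n4-nW\sqrt R-o(n).\qquad∎$$
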